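\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\QIC}{QIC}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\DISJ}{DISJ}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}

\title{Transition Operators: A Short Proof of the Quantum Information Lower Bound for AND}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
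\maketitle

\begin{abstract}
Quantum information complexity (QIC) reduces lower bounds for Set Disjointness to lower bounds for the AND of two bits. Yao and Zhou recently proved that an $r$-message protocol computing AND with worst-case error at most $1/3$ has information cost $\Omega(1/r)$ under the uniform distribution on the three zero inputs. Their theorem allows arbitrary finite-dimensional workspaces and prior entanglement. We give a short proof of it in the same generality. The proof is the hybrid argument of Jain, Radhakrishnan and Sen, with the Uhlmann unitary replaced by an explicit contraction, the transition operator. A message of information cost $I_i$ changes the action of this operator by only $O(\sqrt{I_i})$, and correctness then forces $\sum_i\sqrt{I_i}=\Omega(1)$. Beyond textbook entropy inequalities, we use only the Schmidt decomposition and one completion of a square.
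\end{abstract}

\tableofcontents

\section{Introduction}

Quantum information complexity (QIC), defined by Touchette~\cite{Tou15}, assigns a conditional mutual information to each message of a protocol. The total is a lower bound on communication, and it decomposes over independent coordinates of the input. One can therefore bound the communication of a large problem by studying a problem of constant size, as Bar-Yossef, Jayram, Kumar and Sivakumar did for classical protocols~\cite{BYJKS04}.

For Set Disjointness, the small problem is the AND of two bits. Jain, Radhakrishnan and Sen~\cite{JRS03} analyzed quantum protocols for AND by a hybrid argument based on Uhlmann's theorem. In terms of QIC, their argument gives $\Omega(1/r^2)$ for $r$ messages. It was developed further by Jain and Nayak~\cite{JN14} and became the quantum cut-and-paste lemma of Nayak and Touchette~\cite{NT17}. Braverman, Garg, Ko, Mao and Touchette~\cite{BGKMT15} obtained $\Omega(1/(r\log^8r))$ by reducing back to a strong direct product theorem, and asked for a direct proof.

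Yao and Zhou~\cite{YZ26} answered that question and reached the optimal bound $\Omega(1/r)$. To our knowledge, theirs is the only earlier proof of it. They define a potential by truncating an integral formula for relative entropy, and place a small mass $p$ on the input $11$. They then control the increments of the potential by a differential inequality along a path of purifications. Finally, they bound its total growth by reducing to a four-dimensional state and expanding in $\sqrt p$, with several continuity estimates for the remainder.

In this work, we show that the original hybrid argument gives $\Omega(1/r)$ once its Uhlmann unitaries are replaced by suitable contractions. The perturbation, the differential inequality and the expansion are then all unnecessary.

\subsection{Main result}

All protocols have finite-dimensional registers, may use arbitrary prior entanglement, and end with an output by Bob. Write $\mu_0$ for the uniform distribution on $\{00,01,10\}$. We denote by $I_i$ the conditional mutual information of the $i$-th message under $\mu_0$, so that $\QIC(\Pi,\mu_0)=\frac12\sum_iI_i$; see Definition~\ref{def:qic}.

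\begin{theorem}\label{thm:main}
Let $0\le\eps<1/2$, and let $\Pi$ compute $\AND$ with error at most $\eps$ on each of the four inputs. Then
\[
 \sum_i\sqrt{I_i}\ \ge\ \frac{1-2\eps}{24}.
\]
In particular, if $\Pi$ has at most $r$ messages, then
\[
 \QIC(\Pi,\mu_0)\ \ge\ \frac{(1-2\eps)^2}{1152\,r}.
\]
\end{theorem}

Taking $\eps=1/3$ gives \cite[Theorem~1.1]{YZ26}. The usual embedding of AND into Set Disjointness has the following consequence.

\begin{theorem}\label{thm:disj}
Suppose that a protocol with messages of $q_1,\dots,q_m$ qubits solves $k$ instances of $\DISJ_n$, and that on every input each answer is correct with probability at least $2/3$. Then $\sum_i\sqrt{q_i}\ge\sqrt{kn}/85$.
\end{theorem}

This inequality implies the $\Omega(kn/r)$ bound and the asymmetric lower bound of~\cite{YZ26}, as well as Razborov's $\Omega(\sqrt n)$ bound~\cite{Raz03}; see Section~\ref{sec:disj}.

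\subsection{Technical Contribution}

We first recall the argument of~\cite{JRS03}. If Bob knows little about $x$ when $y=0$, then Alice has a local operator $M$ that approximately changes her input in the state for $00$. Bob has a similar operator $N$. One shows, message by message, that $MN$ approximately changes both inputs, which is incompatible with computing AND. With Uhlmann unitaries, each step is charged the square root of all the information that the parties hold at that time. This yields only $r\sqrt{\QIC}=\Omega(1)$.

We choose $M$ and $N$ so that each step is charged only for the current message. Instead of maximizing an overlap over unitaries, we solve a family of least-squares problems over all of Alice's operators and average the solutions. The average is a contraction, and the average of the optimal values is exactly a relative entropy on Bob's side. When Alice sends a register, the objective stays the same and the feasible subspace shrinks. By the Pythagorean theorem, the squared displacement of the solution is at most the increase in the optimal value. The $i$-th step therefore costs $O(\sqrt{I_i})$.

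The analytic ingredients have well-known precedents. Lemma~\ref{lem:variational} is a version, written on the purifying register, of the integral and variational formulas of Petz~\cite{Pet86} and Kosaki~\cite{Kos86}. From~\cite{YZ26} we take the idea of completing the square in such a formula, so that a QIC term bounds the distance between two optimizers. Estimates like Theorem~\ref{thm:gap} also occur in the theory of recovery maps~\cite{JRSWW18,CV20}. For faithful states, a close relative is the recovery term in Yang's identity~\cite[Theorem~II.1]{Yan26}. We claim no priority for that estimate, and we prove it from scratch without any rank assumption. Our contribution is to use it in the hybrid argument.

\section{Preliminaries}

\subsection{Quantum information}

Logarithms are natural; measuring information in bits only increases the left-hand sides in Theorem~\ref{thm:main}. We identify a unit vector $\phi$ with its pure state and write $\phi_B$ for its marginal on $B$. An operator on some registers acts as the identity on the others. A \emph{contraction} is an operator of operator norm at most one. For operators, $\langle Z,Z'\rangle=\Tr(Z^\dagger Z')$.

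With $S$ the von Neumann entropy, let $I(R:C\mid B)=S(R\mid B)-S(R\mid CB)$. For $\supp\rho\subseteq\supp\sigma$, let $D(\rho\Vert\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$. If $\supp\rho_{CB}\subseteq\supp\sigma_{CB}$, the same inclusion holds on $B$, and we define the \emph{gap}
\[
 \Delta_{C\mid B}(\rho\Vert\sigma)=D(\rho_{CB}\Vert\sigma_{CB})-D(\rho_B\Vert\sigma_B).
\]
The following textbook facts are the only results on entropy that we import.

\begin{lemma}[see \cite{Wat18,Wil17}]\label{lem:facts}
\leavevmode
\begin{enumerate}
\item[(a)] $0\le I(R:C\mid B)\le2\ln\dim C$, and a channel on $R$ cannot increase $I(R:C\mid B)$.
\item[(b)] $I(RR':C\mid B)=I(R':C\mid B)+I(R:C\mid R'B)$. Conditioning on a classical register amounts to averaging over its values.
\item[(c)] For a pure state on $RACB$, $I(R:C\mid B)=I(R:C\mid A)$.
\item[(d)] Gaps are nonnegative. For the state $\sum_xp_x\proj x_X\otimes\rho^x_{CB}$, with $\bar\rho=\sum_xp_x\rho^x$,
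\[
 I(X:C\mid B)=\sum_xp_x\,\Delta_{C\mid B}(\rho^x\Vert\bar\rho).
\]
\end{enumerate}
\end{lemma}

\subsection{Quantum communication protocols}

We use the model of~\cite{Tou15,YZ26}. On input $(x,y)$, the initial state is $\ket x_X\ket y_Y\ket\theta_{A_0B_0}$. Alice holds $XA_0$, Bob holds $YB_0$, and $\theta$ does not depend on the input. Each step of the protocol is either a local isometry or the transmission of a register in either direction. The transmitted registers $C_1,\dots,C_m$ are the messages. While $C_i$ is in transit, $A_i$ and $B_i$ denote everything held by Alice and by Bob, including any input registers. At the end, Bob obtains the output by measuring his registers.

Adjoin a reference $R=R_XR_Y$, on which the protocol does not act. At any point of the protocol, let $\Phi^{xy}$ be the vector into which
\[
 \ket x_{R_X}\ket y_{R_Y}\ket x_X\ket y_Y\ket\theta_{A_0B_0}
\]
has evolved. We leave the time out of the notation.

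\subsection{Quantum information complexity}

\begin{definition}[\cite{Tou15}]\label{def:qic}
For an input distribution $\mu$, consider the pure state $\sum_{x,y}\sqrt{\mu(x,y)}\,\Phi^{xy}$ while $C_i$ is in transit, and set
\[
 I_i(\Pi,\mu)=I(R:C_i\mid B_i)=I(R:C_i\mid A_i),
 \qquad
 \QIC(\Pi,\mu)=\frac12\sum_{i=1}^mI_i(\Pi,\mu).
\]
We abbreviate $I_i=I_i(\Pi,\mu_0)$.
\end{definition}

The two expressions for $I_i(\Pi,\mu)$ agree by Lemma~\ref{lem:facts}(c). This is therefore the usual definition, which conditions on the receiver.

\section{Transition Operators}
\label{sec:transition}

This section constructs an operator on $A$ that approximately maps one state on $AB$ to another, and bounds its change when a register crosses the cut.

\subsection{Definition and basic properties}

\begin{definition}[Transition operator]
For unit vectors $\phi,\psi$ on $AB$, let $T=\Tr_B\ket\psi\!\bra\phi$ and define
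\[
 \cM_A(\phi,\psi)=\int_0^\infty(\psi_A+t)^{-1}\,T\,(\phi_A+t)^{-1}\,dt.
\]
\end{definition}

To compute with this operator, take Schmidt decompositions
\[
 \phi=\sum_j\sqrt{\lambda_j}\,a_j\otimes b_j,
 \qquad
 \psi=\sum_k\sqrt{\nu_k}\,a'_k\otimes b'_k,
\]
with all $\lambda_j,\nu_k>0$, and put $w_{jk}=\langle b_j|b'_k\rangle$. Then $T=\sum_{j,k}\sqrt{\lambda_j\nu_k}\,w_{jk}\ket{a'_k}\!\bra{a_j}$. Hence the integral converges, and
\begin{equation}\label{eq:entries}
 \cM_A(\phi,\psi)=\sum_{j,k}w_{jk}
 \left(\int_0^\infty\frac{\sqrt{\lambda_j}}{\lambda_j+t}\cdot\frac{\sqrt{\nu_k}}{\nu_k+t}\,dt\right)
 \ket{a'_k}\!\bra{a_j}.
\end{equation}

\begin{lemma}\label{lem:basic}
The operator $M=\cM_A(\phi,\psi)$ is a contraction. If isometries $U$ on $A$ and $V$ on $B$ are applied to both $\phi$ and $\psi$, the transition operator becomes $UMU^\dagger$.
\end{lemma}

\begin{proof}
For $\lambda>0$, the function $f_\lambda(t)=\sqrt\lambda/(\lambda+t)$ is a unit vector in $L^2(0,\infty)$. So each of the families $e_j=b_j\otimes f_{\lambda_j}$ and $e'_k=b'_k\otimes f_{\nu_k}$ is orthonormal. By~\eqref{eq:entries}, the entries of $M$ are $\langle e_j|e'_k\rangle$. A matrix of inner products between two orthonormal families has norm at most one, by Cauchy--Schwarz.

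The isometries replace $a_j,a'_k$ by $Ua_j,Ua'_k$ and preserve $\lambda_j,\nu_k,w_{jk}$. The second claim thus also follows from~\eqref{eq:entries}.
\end{proof}

\subsection{Variational representation}

For $0<s<1$ and an operator $Z$, define
\[
 L_s(Z)=\norm{Z\phi-\psi}^2+\frac{1-s}{s}\,\norm{\phi-Z^\dagger\psi}^2.
\]
This objective depends on $\phi$ and $\psi$, but not on the cut between $A$ and $B$.

\begin{lemma}\label{lem:variational}
Suppose that $\supp\phi_B\subseteq\supp\psi_B$. The operators
\[
 Z_s=\sum_{j,k}\frac{\sqrt{\lambda_j\nu_k}\,w_{jk}}{s\lambda_j+(1-s)\nu_k}\,\ket{a'_k}\!\bra{a_j}
\]
on $A$ satisfy
\begin{gather}
 \norm{(Z-Z_s)\phi}^2\le L_s(Z)-L_s(Z_s)
 \quad\text{for every operator $Z$ on $A$},\label{eq:pythagoras}\\
 \int_0^1Z_s\,ds=\cM_A(\phi,\psi),
 \qquad
 \int_0^1L_s(Z_s)\,ds=D(\phi_B\Vert\psi_B).\label{eq:averages}
\end{gather}
\end{lemma}

\begin{proof}
For $Z$ on $A$, let $\mathcal K(Z)=sZ\phi_A+(1-s)\psi_AZ$. This map is self-adjoint, and
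\[
 \langle Z,\mathcal K(Z)\rangle=s\norm{Z\phi}^2+(1-s)\norm{Z^\dagger\psi}^2\ \ge\ s\norm{Z\phi}^2.
\]
It multiplies $\ket{a'_k}\!\bra{a_j}$ by $s\lambda_j+(1-s)\nu_k$, so $\mathcal K(Z_s)=T$. We expand the two norms in $L_s$, use $\langle Z\phi|\psi\rangle=\langle Z,T\rangle$, and complete the square:
\[
\begin{aligned}
 sL_s(Z)&=1-2\operatorname{Re}\langle Z,T\rangle+\langle Z,\mathcal K(Z)\rangle\\
 &=1-\langle Z_s,T\rangle+\langle Z-Z_s,\mathcal K(Z-Z_s)\rangle.
\end{aligned}
\]
This proves~\eqref{eq:pythagoras}.

The first identity in~\eqref{eq:averages} follows from~\eqref{eq:entries} and
\[
 \int_0^1\frac{ds}{s\lambda+(1-s)\nu}=\int_0^\infty\frac{dt}{(\lambda+t)(\nu+t)}.
\]
Indeed, both sides equal $(\ln\lambda-\ln\nu)/(\lambda-\nu)$, or $1/\lambda$ when $\lambda=\nu$.

For the second identity, the support assumption gives $\sum_k\abs{w_{jk}}^2=1$ for each $j$. Hence $1=\sum_{j,k}\lambda_j\abs{w_{jk}}^2$, and
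\[
 L_s(Z_s)=\frac{1-\langle Z_s,T\rangle}{s}
 =\sum_{j,k}\lambda_j\abs{w_{jk}}^2\,\frac{\lambda_j-\nu_k}{s\lambda_j+(1-s)\nu_k}.
\]
The integral over $s$ is $\sum_{j,k}\lambda_j\abs{w_{jk}}^2(\ln\lambda_j-\ln\nu_k)=D(\phi_B\Vert\psi_B)$.
\end{proof}

\subsection{Moving a register across the cut}

\begin{theorem}\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(a)] For unit vectors $\phi,\psi$ on $AB$ with $\supp\phi_B\subseteq\supp\psi_B$,
\[
 \norm{\cM_A(\phi,\psi)\phi-\psi}^2\le D(\phi_B\Vert\psi_B).
\]
\item[(b)] For unit vectors $\phi,\psi$ on $ACB$ with $\supp\phi_{CB}\subseteq\supp\psi_{CB}$,
\[
 \norm{\cM_A(\phi,\psi)\phi-\cM_{AC}(\phi,\psi)\phi}^2\le\Delta_{C\mid B}(\phi\Vert\psi),
\]
where $\cM_A$ is taken for the cut $A\,|\,CB$ and $\cM_{AC}$ for the cut $AC\,|\,B$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), integrate $\norm{Z_s\phi-\psi}^2\le L_s(Z_s)$ over $s$, and use~\eqref{eq:averages} and the convexity of the squared norm.

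For (b), let $Z_s$ and $Z'_s$ be the operators of Lemma~\ref{lem:variational} for the cuts $AC\,|\,B$ and $A\,|\,CB$, respectively. Since $Z'_s$ is also an operator on $AC$, it may be substituted into~\eqref{eq:pythagoras} for the first cut. Thus
\[
 \Bigl\|\int_0^1(Z'_s-Z_s)\phi\,ds\Bigr\|^2
 \le\int_0^1\norm{(Z'_s-Z_s)\phi}^2\,ds
 \le\int_0^1\bigl(L_s(Z'_s)-L_s(Z_s)\bigr)\,ds.
\]
By~\eqref{eq:averages}, this is the claimed inequality.
\end{proof}

\section{Application of Transition Operators to AND}
\label{sec:and}

Fix a protocol $\Pi$ with one-bit inputs. Along with $\Phi^{00}$, we follow the unit vectors
\[
 \Phi^{+0}=\frac{\Phi^{00}+\Phi^{10}}{\sqrt2},\qquad
 \Phi^{0+}=\frac{\Phi^{00}+\Phi^{01}}{\sqrt2},\qquad
 \Phi^{++}=\frac12\sum_{x,y}\Phi^{xy}.
\]
For the analysis, \emph{Alice's side} consists of her registers and $R_X$, and \emph{Bob's side} consists of his registers and $R_Y$. Write $\bar A_i=R_XA_i$ and $\bar B_i=R_YB_i$. At all times,
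\begin{equation}\label{eq:mixture}
 \Phi^{+0}_Q=\tfrac12\bigl(\Phi^{00}_Q+\Phi^{10}_Q\bigr)
 \quad\text{for every set $Q$ of registers not containing $R_X$}.
\end{equation}
In particular, $\supp\Phi^{00}_Q\subseteq\supp\Phi^{+0}_Q$. The analogous statement holds for $\Phi^{0+}$ and $R_Y$. These inclusions supply every support condition needed below.

\begin{lemma}\label{lem:cost}
While $C_i$ is in transit,
\[
 \Delta_{C_i\mid\bar B_i}(\Phi^{00}\Vert\Phi^{+0})\le3I_i,
 \qquad
 \Delta_{C_i\mid\bar A_i}(\Phi^{00}\Vert\Phi^{0+})\le3I_i.
\]
\end{lemma}

\begin{proof}
In the state that defines $I_i$, measure $R_X$ and $R_Y$ in the computational basis. The outcomes $(\hat X,\hat Y)$ have distribution $\mu_0$. The event $\hat Y=0$ has probability $2/3$, and given this event $\hat X$ is uniform. Lemma~\ref{lem:facts} and~\eqref{eq:mixture} give
\[
\begin{aligned}
 I_i&\ge I(\hat X\hat Y:C_i\mid B_i)
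 \ge I(\hat X:C_i\mid\hat YB_i)
 \ge\tfrac23\,I(\hat X:C_i\mid B_i,\hat Y=0)\\
 &=\tfrac13\sum_{x\in\{0,1\}}\Delta_{C_i\mid B_i}(\Phi^{x0}\Vert\Phi^{+0})
 \ge\tfrac13\,\Delta_{C_i\mid B_i}(\Phi^{00}\Vert\Phi^{+0}).
\end{aligned}
\]
Replacing $B_i$ by $\bar B_i$ does not change the last gap, because $R_Y$ is in state $\ket0$ in both vectors. The second inequality follows by exchanging the parties, since $\mu_0$ and Definition~\ref{def:qic} are symmetric.
\end{proof}

\begin{lemma}[Cut and paste]\label{lem:hybrid}
At the end of $\Pi$, there is a contraction $M$ on Alice's side such that
\[
 \norm{M\Phi^{0+}-\Phi^{++}}\le3\sum_i\sqrt{3I_i}.
\]
\end{lemma}

\begin{lemma}\label{lem:final}
Suppose that $\Pi$ computes $\AND$ with worst-case error at most $\eps<1/2$. At the end of $\Pi$, every contraction $M$ on Alice's side satisfies
\[
 \norm{M\Phi^{0+}-\Phi^{++}}\ge\tfrac29(1-2\eps).
\]
\end{lemma}

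We prove these two lemmas in Sections~\ref{sec:hybrid} and~\ref{sec:final}. The main theorem follows by comparing them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:hybrid} and~\ref{lem:final} give
\[
 \sum_i\sqrt{I_i}\ge\frac{2(1-2\eps)}{27\sqrt3}\ge\frac{1-2\eps}{24}.
\]
If there are at most $r$ messages, Cauchy--Schwarz yields
\[
 \QIC(\Pi,\mu_0)=\frac12\sum_iI_i
 \ge\frac1{2r}\Bigl(\sum_i\sqrt{I_i}\Bigr)^2
 \ge\frac{(1-2\eps)^2}{1152\,r}.\qedhere
\]
\end{proof}

\section{The Hybrid Argument}
\label{sec:hybrid}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
Before and after each step of the protocol, every register lies on Alice's side $\mathsf A$ or on Bob's side $\mathsf B$. At each such time, define the commuting contractions
\[
 M=\cM_{\mathsf A}(\Phi^{00},\Phi^{+0}),
 \qquad
 N=\cM_{\mathsf B}(\Phi^{00},\Phi^{0+}),
\]
and the two errors
\[
 d=\norm{N\Phi^{00}-\Phi^{0+}},
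 \qquad
 e=\norm{MN\Phi^{00}-\Phi^{++}}.
\]

\emph{Initially, $d=e=0$.} Let $G$ be a two-qubit unitary with $G\ket{00}=(\ket{00}+\ket{11})/\sqrt2$. Let $G_A$ and $G_B$ be its copies on $R_XX$ and $R_YY$. At the start,
\[
 \Phi^{+0}=G_A\Phi^{00},\qquad
 \Phi^{0+}=G_B\Phi^{00},\qquad
 \Phi^{++}=G_BG_A\Phi^{00}.
\]
So $\Phi^{+0}_{\mathsf B}=\Phi^{00}_{\mathsf B}$ and $\Phi^{0+}_{\mathsf A}=\Phi^{00}_{\mathsf A}$. Theorem~\ref{thm:gap}(a) then gives $M\Phi^{00}=G_A\Phi^{00}$ and $N\Phi^{00}=G_B\Phi^{00}$. Since $M$ commutes with $G_B$, we also get $MN\Phi^{00}=G_BM\Phi^{00}=\Phi^{++}$.

\emph{Local isometries preserve $d$ and $e$.} Suppose that $U\otimes V$ is applied. By Lemma~\ref{lem:basic}, $M$ and $N$ become $UMU^\dagger$ and $VNV^\dagger$. Both error vectors are therefore multiplied by the isometry $U\otimes V$.

\emph{Transmitting $C_i$ changes $d$ by at most $\sqrt{3I_i}$ and $e$ by at most $2\sqrt{3I_i}$.} A transmission leaves the four vectors unchanged and only moves the cut. Let $M,N$ be the operators for the cut $\bar A_iC_i\,|\,\bar B_i$, and let $M',N'$ be those for $\bar A_i\,|\,C_i\bar B_i$. Whichever party sends, one of these pairs is replaced by the other. Theorem~\ref{thm:gap}(b), applied once for each party, and Lemma~\ref{lem:cost} give
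\[
 \norm{(M-M')\Phi^{00}}\le\sqrt{3I_i},
 \qquad
 \norm{(N-N')\Phi^{00}}\le\sqrt{3I_i}.
\]
The second inequality is the claim for $d$. The operator $N$ acts only on $\bar B_i$, so it commutes with both $M$ and $M'$. Hence
\[
 MN-M'N'=N(M-M')+M'(N-N').
\]
As $N$ and $M'$ are contractions, $\norm{(MN-M'N')\Phi^{00}}\le2\sqrt{3I_i}$. This is the claim for $e$.

Summing over the messages, we find that at the end of the protocol
\[
 \norm{M\Phi^{0+}-\Phi^{++}}
 \le\norm{M(\Phi^{0+}-N\Phi^{00})}+e
 \le d+e\le3\sum_i\sqrt{3I_i}.\qedhere
\]
\end{proof}

\section{Lower Bound on the Final Distance}
\label{sec:final}

\begin{proof}[Proof of Lemma~\ref{lem:final}]
Let $E$ be the effect of Bob's measurement for output $1$. Let $\alpha\le\eps$ and $\beta\ge1-\eps$ be the probabilities of this output on inputs $01$ and $11$. The contraction $P=\proj1_{R_Y}\otimes\sqrt E$ acts on Bob's side, so it commutes with $M$. The vectors $P\Phi^{01}$ and $P\Phi^{11}$ are orthogonal, because they differ on $R_X$. Therefore
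\[
 \norm{P\Phi^{++}}^2=\frac{\alpha+\beta}{4},
 \qquad
 \norm{PM\Phi^{0+}}^2\le\norm{P\Phi^{0+}}^2=\frac\alpha2.
\]
It follows that
\[
 \norm{M\Phi^{0+}-\Phi^{++}}
 \ge\frac{\sqrt{\alpha+\beta}-\sqrt{2\alpha}}{2}
 =\frac{\beta-\alpha}{2\bigl(\sqrt{\alpha+\beta}+\sqrt{2\alpha}\bigr)}.
\]
The last numerator is at least $1-2\eps$, and the denominator is at most $2(\sqrt{3/2}+1)<9/2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Lower Bounds for Set Disjointness}
\label{sec:disj}

Recall that $\DISJ_n(x,y)=\neg\bigvee_{j=1}^n(x_j\wedge y_j)$. We apply the direct-sum embedding of~\cite{Tou15,BGKMT15} to each message separately.

\begin{proof}[Proof of Theorem~\ref{thm:disj}]
Let $\Pi$ be the protocol, and number its $\ell=kn$ coordinates. Coordinate $h$ has input registers $X_h,Y_h$ and a two-qubit reference $R_h$.

For each $j\le\ell$, define a protocol $\Pi_j$ for $\AND$. In every coordinate $h\ne j$, the parties share the state $\sum_{x,y}\sqrt{\mu_0(x,y)}\ket{xy}_{R_h}\ket x_{X_h}\ket y_{Y_h}$ as prior entanglement. Alice holds $X_h$ and Bob holds $Y_h$. The register $R_h$ goes to Bob if $h<j$ and to Alice if $h>j$. They place their inputs in coordinate $j$ and run $\Pi$. Bob outputs the negation of the answer for the instance containing $j$.

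The registers $R_h$ are never touched, so the other coordinates behave as classical samples from $\mu_0$ and contain no intersection. Hence $\Pi_j$ computes $\AND$ with worst-case error at most $1/3$.

The global state of $\Pi_j$ under $\mu_0$ is that of $\Pi$ under $\mu_0^{\otimes\ell}$. With $B_i$ denoting Bob's registers in $\Pi$, Lemma~\ref{lem:facts} gives
\[
 \sum_jI_i(\Pi_j,\mu_0)
 =\sum_jI(R_j:C_i\mid R_1\cdots R_{j-1}B_i)
 =I(R_1\cdots R_\ell:C_i\mid B_i)\le2q_i\ln2.
\]
By Theorem~\ref{thm:main} for each $\Pi_j$, and Cauchy--Schwarz over $j$,
\[
 \frac{\ell}{72}\le\sum_i\sum_j\sqrt{I_i(\Pi_j,\mu_0)}\le\sqrt{2\ell\ln2}\,\sum_i\sqrt{q_i}.
\]
The theorem follows because $72\sqrt{2\ln2}<85$.
\end{proof}

For at most $r$ messages, Cauchy--Schwarz now gives $\sum_iq_i\ge kn/(85^2r)$. With no bound on the number of messages, $q_i\ge\sqrt{q_i}$ gives $\sum_iq_i\ge\sqrt{kn}/85$.

Finally, let $k=1$, and suppose that Alice and Bob send $q_A$ and $q_B$ qubits in total. Delete the empty messages and combine adjacent messages that have the same sender. At most $2\min\{q_A,q_B\}+1$ messages remain, so, as in~\cite{YZ26},
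\[
 \frac{n}{85^2}\le(q_A+q_B)\bigl(2\min\{q_A,q_B\}+1\bigr)\le4(q_A+1)(q_B+1).
\]

\begin{thebibliography}{BGKMT15}

\bibitem[BGKMT15]{BGKMT15}
M.~Braverman, A.~Garg, Y.~K. Ko, J.~Mao, and D.~Touchette.
Near-optimal bounds on bounded-round quantum communication complexity of disjointness.
In \emph{FOCS}, 2015. arXiv:1505.03110.

\bibitem[BYJKS04]{BYJKS04}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
An information statistics approach to data stream and communication complexity.
\emph{J. Comput. Syst. Sci.}, 68(4):702--732, 2004.

\bibitem[CV20]{CV20}
E.~A. Carlen and A.~Vershynina.
Recovery map stability for the data processing inequality.
\emph{J. Phys. A}, 53:035204, 2020.

\bibitem[JN14]{JN14}
R.~Jain and A.~Nayak.
The space complexity of recognizing well-parenthesized expressions in the streaming model: the Index function revisited.
\emph{IEEE Trans. Inf. Theory}, 60(10), 2014. arXiv:1004.3165.

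\bibitem[JRS03]{JRS03}
R.~Jain, J.~Radhakrishnan, and P.~Sen.
A lower bound for the bounded round quantum communication complexity of set disjointness.
In \emph{FOCS}, 2003. arXiv:quant-ph/0303138.

\bibitem[JRSWW18]{JRSWW18}
M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter.
Universal recovery maps and approximate sufficiency of quantum relative entropy.
\emph{Ann. Henri Poincar\'e}, 19:2955--2978, 2018.

\bibitem[Kos86]{Kos86}
H.~Kosaki.
Relative entropy of states: a variational expression.
\emph{J. Operator Theory}, 16:335--348, 1986.

\bibitem[NT17]{NT17}
A.~Nayak and D.~Touchette.
Augmented Index and quantum streaming algorithms for DYCK(2).
In \emph{CCC}, 2017. arXiv:1610.04937.

\bibitem[Pet86]{Pet86}
D.~Petz.
Quasi-entropies for finite quantum systems.
\emph{Rep. Math. Phys.}, 23(1):57--65, 1986.

\bibitem[Raz03]{Raz03}
A.~A. Razborov.
Quantum communication complexity of symmetric predicates.
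\emph{Izv. Math.}, 67(1):145--159, 2003.

\bibitem[Tou15]{Tou15}
D.~Touchette.
Quantum information complexity.
In \emph{STOC}, 2015. See also arXiv:1404.3733.

\bibitem[Wat18]{Wat18}
J.~Watrous.
\emph{The Theory of Quantum Information}.
Cambridge University Press, 2018.

\bibitem[Wil17]{Wil17}
M.~M. Wilde.
\emph{Quantum Information Theory}.
Cambridge University Press, second edition, 2017.

\bibitem[Yan26]{Yan26}
T.-H. Yang.
Quantum data processing equality.
arXiv:2609.33815, 2026.

\bibitem[YZ26]{YZ26}
P.~Yao and Y.~Zhou.
Information potential: a variational approach to quantum information complexity.
arXiv:2609.39328, 2026.

\end{thebibliography}

\end{document}
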